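# On the Limit of Collaborative Compressive Sensing: Linearly Fused Lasso Decoders Approach the Bayes-AMP Error for Gaussian Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collaborative compressive sensing (CCS) system decodes one measurement vector with $K$ different dictionaries in parallel and combines the outputs linearly. We study its accuracy for i.i.d. Gaussian sensing matrices in the proportional limit, when the signal consists of i.i.d. patches of fixed size and finite second moment. We construct a bank of random dictionaries, together with fusion weights computed from the measurements. Neither uses the signal law, the noise level or training data. We prove that, as first the dimension and then $K$ tend to infinity, the mean squared error of the fused Lasso estimates converges to that of Bayes-optimal approximate message passing. This holds for every symmetric patch law with the ordinary Lasso, and for every patch law with the nonnegative Lasso. The limit is the best possible for fixed banks of strongly convex patchwise decoders with fixed weights. For noiseless i.i.d. sparse signals, the error can be made arbitrarily small at sampling rates strictly below the Donoho–Tanner transition. The proof is by analytic continuation and gives no rate in $K$.

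## 1. Introduction

Compressive sensing (CS) seeks to reconstruct a signal $x\in\mathbb R^N$ from measurements
$$
y=\Phi x+w, \tag{1.1}
$$
where $\Phi\in\mathbb R^{M\times N}$ is the sensing matrix and $w$ is noise. Given a dictionary $\Psi$, the Lasso decoder returns $\Psi\hat s$, where
$$
\hat s=\arg\min_s\ \tfrac12\|y-\Phi\Psi s\|^2+\|s\|_1. \tag{1.2}
$$

Elad and Yavneh [9] observed that combining several sparse representations can be better than choosing one. Zhu, Li, Ding, Li and He [21] built the collaborative CS (CCS) architecture on a related idea. In a CCS system, $K$ decoders share $\Phi$ and $y$, use different dictionaries, and never communicate. Their outputs are fused linearly. Assuming jointly Gaussian errors with known covariance, [21] derives the maximum likelihood estimation (MLE) weights. Its image experiments use plain averaging, and it leaves open how to learn the fusion rule. It also leaves open how much collaboration can ultimately gain.

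For Gaussian $\Phi$ there is a natural benchmark: approximate message passing with the posterior-mean denoiser (Bayes-AMP). This algorithm is sequential and uses the signal law. It is optimal among first-order methods [7, 17], and is conjectured to be optimal among polynomial-time methods. Celentano and Montanari [6] proved, under a mild width condition, that even the best permutation-invariant convex penalty can fall strictly short of it. Tan, Yang and Rush [19] obtained such a barrier for rotationally invariant designs.

We show that linear fusion of convex decoders closes this gap entirely. In the Gaussian, i.i.d.-patch model of Section 2.1, the results are as follows.

- **Universal fusion (Theorem 4.1).** One bank of random dictionaries, fused with MLE weights estimated from the residuals, approaches the Bayes-AMP error when $N\to\infty$ and then $K\to\infty$. The patch law may be any law with finite, nonzero second moment, provided that it is symmetric or that the coefficients in (1.2) are constrained to be nonnegative.
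- **A matching lower bound (Theorem 4.2).** No fixed bank of strongly convex patchwise decoders with a fixed patchwise Lipschitz fusion rule does better, even if it is designed for the true law. This part adapts the argument of [7, 17].
- **Sparse signals (Corollary 4.3).** For noiseless i.i.d. sparse signals, the error vanishes on a range of sampling rates below the Donoho–Tanner transition [8]. On a nonempty part of that range, one further $\ell_1$ program gives exact recovery.

Several earlier works analyze ensembles in this regime. Exact asymptotics for ensembles of convex estimators appear in [11, 13]. Mai and Liao [15] optimize linear combinations of convex classifiers. LeJeune, Javadi and Baraniuk [12] show that ensembles of subsampled least-squares fits match optimal ridge regression, which is the Bayes estimator for a Gaussian signal, and they ask what unequal weights can achieve for sparse signals. To our knowledge, no earlier work shows that a parallel ensemble reaches the Bayes-AMP error for general signal laws.

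We borrow three ingredients. Randomly rescaled atoms come from the randomized Lasso [16]. Our covariance estimate is the full-sample case of the estimator of Bellec, Du, Koriyama, Patil and Tan [3]. The use of AMP to analyze the Lasso is due to Bayati and Montanari [2]. Prior-free decoding has also been pursued sequentially, by placing a universal denoiser inside AMP [14].

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $G$ is a standard Gaussian vector in $\mathbb R^b$, independent of everything else. We write $P_vf(u)=\mathbb Ef(u+\sqrt v\,G)$. Weights are *affine* if they sum to one; they may be negative. Limits of random quantities as $N\to\infty$ are in probability.

Section 2 describes the system and its error covariance. Section 3 shows that good weights exist. Section 4 gives the performance guarantees, and Section 5 concludes. The remaining proofs are in the appendices.

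## 2. A Training-Free Collaborative CS Framework

### 2.1. Signal model and benchmark

Fix a patch size $b\ge1$. The signal is $x=(X_1,\dots,X_n)$, with $N=nb$. The patches are independent copies of a vector $X\in\mathbb R^b$ with law $\pi$, where $0<\mathbb E\|X\|^2<\infty$. For example, $X$ may be sparse in an unknown, coherent patch dictionary, up to a representation error.

The entries of $\Phi$ are i.i.d. $\mathcal N(0,1/M)$, and $w\sim\mathcal N(0,\sigma^2I_M)$ with $\sigma\ge0$. The variables $x,\Phi,w$ are independent. We let $M/N\to\delta\in(0,\infty)$ and put $\gamma=b\delta=\lim M/n$.

The coefficients in (1.2) range over a set $\mathbb S$. Throughout, one of the following holds:

- **(S1)** $\mathbb S=\mathbb R$, and $X$ has the same law as $-X$;
- **(S2)** $\mathbb S=[0,\infty)$, with no further condition on $\pi$.

Let
$$
m(\tau)=\mathbb E\big\|X-\mathbb E[X\mid X+\sqrt\tau\,G]\big\|^2 .
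$$
This function is continuous, bounded and nondecreasing on $[0,\infty)$. Define
$$
\tau_*=\max\{\tau\ge0:\ \tau\le\sigma^2+m(\tau)/\gamma\},\qquad
\mathcal E_*=\frac{m(\tau_*)}b=\delta(\tau_*-\sigma^2). \tag{2.1}
$$
Thus $\tau_*$ is the largest fixed point of the Bayes-AMP recursion $\tau\mapsto\sigma^2+m(\tau)/\gamma$, and $\mathcal E_*$ is the *Bayes-AMP error* per coordinate.

### 2.2. The dictionaries and the fusion rule

Fix any budget $0<\rho<\min(1,\gamma)$. A *type* is a list
$$
\zeta=(a_1,\dots,a_\ell;\,p_1,\dots,p_\ell),\qquad a_l\in\mathbb R^b\setminus\{0\},\quad p_l>0,\quad \sum_lp_l<\rho .
$$
To draw a dictionary of this type, give each patch $j$ an independent label $T_j$. The label equals $l$ with probability $p_l$, and equals $0$ with the remaining probability. Each patch with $T_j\ne0$ contributes one atom, which equals $a_{T_j}$ on that patch and vanishes elsewhere.

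A sequence $\zeta_1,\zeta_2,\dots$ is *dense* if, for every $\ell$, it meets every nonempty open set of types of length $\ell$. Independent random types are almost surely dense if $\ell$ is geometric, the $a_l$ are Gaussian and $p$ is uniform.

> **Algorithm 1. Training-free CCS**
>
> *Input:* $\Phi$, $y$ and types $\zeta_1,\dots,\zeta_K$.
>
> 1. Draw dictionaries $\Psi_i$ of type $\zeta_i$, independently of each other and of $(x,\Phi,w)$.
> 2. In parallel, solve (1.2) with $\Psi=\Psi_i$ and coefficients in $\mathbb S$. Set
> $$x_i=\Psi_i\hat s_i,\qquad r_i=\frac{y-\Phi x_i}{1-\|\hat s_i\|_0/M}.$$
> 3. Form $\widehat\Gamma_{ii'}=\langle r_i,r_{i'}\rangle/M$ and $\hat\omega=\widehat\Gamma^{-1}\mathbf 1/(\mathbf 1^{\mathsf T}\widehat\Gamma^{-1}\mathbf 1)$.
>
> *Output:* $\hat x^{(K)}=\sum_i\hat\omega_ix_i$.

Lemmas 2.1 and 3.1 show that these steps are well defined with probability tending to one. Otherwise the output is set to zero.

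### 2.3. The error covariance

Let $\operatorname{soft}(c;\theta)=\arg\min_{z\in\mathbb S}\{\frac12(c-z)^2+\theta|z|\}$. For a unit vector $d\in\mathbb R^b$ and $\theta>0$, define the *potential*
$$
\varphi_{d,\theta}(u)=\tfrac12\operatorname{soft}(\langle d,u\rangle;\theta)^2 .
$$
It satisfies
$$
\nabla\varphi_{d,\theta}(u)=d\operatorname{soft}(\langle d,u\rangle;\theta),\qquad \|\nabla\varphi_{d,\theta}\|^2=2\varphi_{d,\theta}. \tag{2.2}
$$

Given a type and $\kappa\in[0,1)$, put
$$
d_l=\frac{a_l}{\|a_l\|},\qquad \theta_l=\frac1{(1-\kappa)\|a_l\|},\qquad
\eta(u;l)=\nabla\varphi_{d_l,\theta_l}(u),\qquad \eta(u;0)=0 .
$$
Let $T$ be an independent label and $U=X+\sqrt\tau\,G$. The *calibration equations* are
$$
\tau=\sigma^2+\gamma^{-1}\mathbb E\|\eta(U;T)-X\|^2,\qquad
\kappa=\gamma^{-1}\mathbb P(\eta(U;T)\ne0). \tag{2.3}
$$

**Lemma 2.1.**

(i) *For fixed $d_l,\theta_l$ and $p_l\ge0$ with $\sum p_l<\rho$, the first equation in (2.3) has a unique solution $\tau>0$, continuous in these parameters.*

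(ii) *For each type, (2.3) has a unique solution $(\kappa,\tau)$, continuous in the type.*

(iii) *Fix $K$ types, with calibrated $\eta_i,\tau_i$ and independent labels $T^{(i)}$. There are centered jointly Gaussian vectors $Z_i$, independent of $X$ and the labels, with $\mathbb EZ_iZ_{i'}^{\mathsf T}=\Gamma_{ii'}I_b$, $\Gamma_{ii}=\tau_i$ and*
$$
\Gamma_{ii'}=\sigma^2+\gamma^{-1}\mathbb E\big\langle\eta_i(X+Z_i;T^{(i)})-X,\ \eta_{i'}(X+Z_{i'};T^{(i')})-X\big\rangle, \tag{2.4}
$$
*such that, in Algorithm 1,*
$$
\widehat\Gamma\to\Gamma,\qquad \frac{\langle x_i-x,\,x_{i'}-x\rangle}{M}\to\Gamma_{ii'}-\sigma^2. \tag{2.5}
$$
*The empirical law of the patches of $(x,(x_i+\Phi^{\mathsf T}r_i)_i)$ converges weakly to the law of $(X,(X+Z_i)_i)$.*

The proof is in Appendix A.

**Remark 2.1.**

- The Gaussian error model assumed in [21] therefore holds for the corrected estimates $x_i+\Phi^{\mathsf T}r_i$. Step 3 estimates its MLE weights.
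- By (2.5), the same weights asymptotically minimize the error of $\sum\omega_ix_i$ among affine weights.

## 3. Design of the Fusion Weights

The idea is to let the probabilities $p_l$ become negative. Signed mixtures of the maps $\eta(\cdot;l)$ can approximate the posterior mean, although no dictionary realizes them. We connect such a mixture to genuine types by an analytic path. Linear extrapolation from the genuine part of the path then reproduces the error at its far end.

### 3.1. The error kernel

Let $\mathcal V$ be the linear span of the potentials. A *state* is a pair $\xi=(F,\tau)\in\mathcal V\times(0,\infty)$. The state of a type is $(\sum_lp_l\varphi_{d_l,\theta_l},\tau)$, with calibrated parameters.

For two states and $|q|\le\sqrt{\tau\tau'}$, define
$$
\Theta(\xi,\xi',q)=\sigma^2+\gamma^{-1}\mathbb E\big\langle\nabla F(X+Z)-X,\ \nabla F'(X+Z')-X\big\rangle .
$$
Here $(Z,Z')$ is centered Gaussian, independent of $X$, with covariance $\begin{pmatrix}\tau&q\\q&\tau'\end{pmatrix}\otimes I_b$.

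On a finite-dimensional subspace of $\mathcal V$, the function $\Theta$ is continuous. It is real-analytic where $|q|<\sqrt{\tau\tau'}$. Indeed, it is polynomial in $F,F'$, and averaging over $X$ leaves functions of quadratic growth integrated against a nondegenerate Gaussian density.

**Lemma 3.1.** *For types $\zeta,\zeta'$ with states $\xi,\xi'$, the equation $q=\Theta(\xi,\xi',q)$ has a unique solution $k(\zeta,\zeta')$. The kernel $k$ is continuous and positive semidefinite. Moreover,*
$$
\Gamma=\big[k(\zeta_i,\zeta_{i'})\big]+\operatorname{diag}\big(\tau_i-k(\zeta_i,\zeta_i)\big), \tag{3.1}
$$
*and the diagonal correction is strictly positive. In particular, $\Gamma$ is invertible.*

*Proof.* Take two independent dictionaries of these types. Averaging (2.4) over their labels shows that $\Gamma_{12}$ is a solution. Gaussian integration by parts gives
$$
|\partial_q\Theta|=\gamma^{-1}\big|\mathbb E\operatorname{tr}\big(\nabla^2F(X+Z)\,\nabla^2F'(X+Z')\big)\big|\le\rho^2/\gamma<1 .
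$$
The solution is therefore unique, which proves (3.1). Uniqueness and compactness give continuity.

Given $U$, the vector $\eta(U;T)$ has mean $\nabla F(U)$. It is nonconstant with positive probability, because labels $0$ and $1$ both occur. Jensen's inequality and (2.3) give
$$
\Theta(\xi,\xi,\tau)<\tau. \tag{3.2}
$$
Hence $k(\zeta,\zeta)\neq\tau$, and so $k(\zeta,\zeta)<\tau$.

Finally, take $J$ independent dictionaries of each type $\zeta_a$ in a finite list, and give each the weight $\omega_a/J$, where the $\omega_a$ are arbitrary reals. The quadratic form of the resulting matrix $\Gamma$ equals
$$
\sum_{a,a'}\omega_a\omega_{a'}k(\zeta_a,\zeta_{a'})+\frac1J\sum_a\omega_a^2\big(\tau_a-k(\zeta_a,\zeta_a)\big). \tag{3.3}
$$
It is nonnegative. Letting $J\to\infty$ shows that $k$ is positive semidefinite. ∎

### 3.2. A path towards the Bayes-AMP fixed point

**Lemma 3.2.** *For every $\tau>0$,*
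$$
\inf_{F\in\mathcal V}\mathbb E\|\nabla F(X+\sqrt\tau\,G)-X\|^2=m(\tau).
$$

The proof is in Appendix B.

**Lemma 3.3.** *Let $\bar\tau>\tau_*$. There are $v>0$, $t_0\in(0,1]$ and a path of states $\xi(t)=(F(t),\tau(t))$, finite-dimensional and real-analytic on a neighborhood of $[0,1]$, such that:*

(a) *$\xi(t)$ is the state of a type for $0\le t\le t_0$;*

(b) *for every $t\in[0,1]$, the state $\xi=\xi(t)$ satisfies*
$$
\tau>v,\qquad\Theta(\xi,\xi,\tau-v)<\tau-v; \tag{3.4}
$$

(c) *$\tau(1)\le\bar\tau$.*

*Proof.* **Step 1: states that come from types.** With $U=X+\sqrt\tau\,G$, define
$$
B(F,\tau)=\sigma^2+\gamma^{-1}\mathbb E\big[\|X\|^2-2\langle X,\nabla F(U)\rangle+2F(U)\big]-\tau .
$$
This is affine in $F$ and analytic in $\tau$.

Suppose that $F=\sum p_l\varphi_{d_l,\theta_l}$ with $p_l\geq0$ and $\sum p_l<\rho$. By (2.2), the first equation of (2.3) is exactly $B(F,\tau)=0$. If it holds and all $p_l>0$, set
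$$
\kappa=\gamma^{-1}\sum_lp_l\,\mathbb P\big(\nabla\varphi_{d_l,\theta_l}(U)\ne0\big)<1,\qquad a_l=\frac{d_l}{(1-\kappa)\theta_l}.
$$
Then $(F,\tau)$ is the state of the type $(a;p)$.

**Step 2: a continuous path.** Since $\mathbb E\langle X,U\rangle>0$, the posterior mean is not identically zero. Thus $m(\tau)<\mathbb E\|X\|^2$ for every $\tau$, and
$$
\tau_*<\sigma^2+\mathbb E\|X\|^2/\gamma .
$$
For a type of length one with $p_1\to0$, the calibrated $\tau$ tends to the right side. Fix such a type whose state $(F_0,\tau_0)$ has $\tau_0>\tau_*$. Decreasing $\bar\tau$ if necessary, assume $\tau_*<\bar\tau<\tau_0$. Let $I=[\bar\tau,\tau_0]$.

For each $\tau\in I$, definition (2.1) gives $\sigma^2+m(\tau)/\gamma<\tau$. By Lemma 3.2, some $F\in\mathcal V$ satisfies (3.2) at this $\tau$. At $\tau_0$ we may use $F_0$.

Condition (3.2) is open in $\tau$ and convex in $F$. A finite partition of unity on $I$ therefore gives a continuous, finite-dimensional family $\xi_\tau=(F_\tau,\tau)$ satisfying (3.2), with $F_{\tau_0}=F_0$. By compactness, there is $v\in(0,\bar\tau)$ such that every $\xi_\tau$ satisfies (3.4), with a uniform margin.

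**Step 3: enforcing $B=0$.** In both (S1) and (S2), $\mathcal V$ contains $\psi_\theta(u)=\frac12(|u_1|-\theta)_+^2$. Put
$$
H=\varepsilon^{-2}(\psi_\varepsilon-2\psi_{2\varepsilon}+\psi_{3\varepsilon}).
$$
Then $0\le H\le1$, and $H(u)=1$ for $|u_1|\ge3\varepsilon$. Moving the derivative onto the Gaussian density gives
$$
\sup_u\|P_s\nabla H(u)\|\le2\varepsilon/s\qquad(s>0). \tag{3.5}
$$
We have $B(F+\alpha H,\tau)=B(F,\tau)+\alpha D(\tau)$, where
$$
D(\tau)=\frac2\gamma\,\mathbb E\big[H(U)-\langle X,P_\tau\nabla H(X)\rangle\big].
$$
As $\varepsilon\to0$, $D(\tau)\to2/\gamma$ uniformly for $\tau\ge v$. For small $\varepsilon$, the map
$$
\mathcal C(F,\tau)=\Big(F-\frac{B(F,\tau)}{D(\tau)}H,\ \tau\Big)
$$
is thus analytic for $\tau>v$. Its values satisfy $B=0$, and it fixes every state with $B=0$.

Along the family $\xi_\tau$, the coefficient $B/D$ stays bounded as $\varepsilon\to0$. Also,
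$$
\Theta(\xi,\xi,\tau-v)=\sigma^2+\gamma^{-1}\mathbb E\big\|P_v\nabla F(X+\sqrt{\tau-v}\,G)-X\big\|^2 .
$$
By (3.5), applying $\mathcal C$ changes this quantity by $O(\varepsilon)$, uniformly on $I$. Fix $\varepsilon$ so small that every $\mathcal C\xi_\tau$ satisfies (3.4).

**Step 4: an analytic path.** List the finitely many potentials used so far, beginning with that of $F_0$. Describe each $F$ by its coefficient vector $p$ in this list. Traversing $I$ from $\tau_0$ to $\bar\tau$ gives a continuous path $(p(t),\tau(t))$ with $p(0)=(p_1,0,\dots,0)$.

Put $\tilde p=p(0)+\varepsilon'\mathbf 1$. For small $\varepsilon'>0$, its entries are positive and sum to less than $\rho$. By Lemma 2.1(i), there is $\tilde\tau$ with $B(\tilde p,\tilde\tau)=0$, and $\tilde\tau\to\tau_0$ as $\varepsilon'\to0$.

By the Weierstrass theorem, our path can be approximated uniformly, as closely as we wish, by a polynomial path that starts at such a point $(\tilde p,\tilde\tau)$ and ends with $\tau=\bar\tau$. Let $\xi(t)$ be the image of this polynomial path under $\mathcal C$.

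Condition (3.4) is open, so (b) holds for a close enough approximation. Property (c) is immediate. The path starts at $(\tilde p,\tilde\tau)$ and satisfies $B=0$ throughout. For small $t$ its coefficients remain positive with sum below $\rho$, so Step 1 gives (a). ∎

### 3.3. Extrapolation along the path

The next lemma is a form of the classical principle that positive definiteness of an analytic kernel propagates under continuation.

**Lemma 3.4.** *Let $\tilde k$ be real-analytic on a neighborhood of $\{(t,t):0\le t\le1\}$, and a positive semidefinite kernel on $[0,t_0]^2$, where $0<t_0\le1$. For every $\varepsilon>0$ there are finitely many $t_a\in[0,t_0]$ and affine weights $\omega_a$ with*
$$
\sum_{a,a'}\omega_a\omega_{a'}\tilde k(t_a,t_{a'})<\tilde k(1,1)+\varepsilon .
$$

*Proof.* Choose vectors $z(t)$, $t\in[0,t_0]$, in a Hilbert space, with $\langle z(t),z(t')\rangle=\tilde k(t,t')$. Let $\mathcal A$ be their closed affine hull.

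By compactness there are $C,R>0$ such that, for every $c\in[0,1]$ and $|h|,|h'|<R$,
$$
\tilde k(c+h,c+h')=\sum_{j,l\ge0}k_{jl}(c)\,h^jh'^{\,l},\qquad |k_{jl}(c)|\le CR^{-j-l}.
$$
Call $c$ *reached* if there are $z_0\in\mathcal A$ and $z_1,z_2,\ldots\in\mathcal A-\mathcal A$ with $\langle z_j,z_l\rangle=k_{jl}(c)$ for all $j,l$.

Every $c\in(0,t_0)$ is reached. To see this, take the $j$th divided difference of $z$ at $c,c+h,\dots,c+jh$. Inner products of these vectors are mixed divided differences of $\tilde k$, which converge to $k_{jl}(c)$ as the two step sizes tend to zero. Each divided difference therefore has a limit $z_j$. For $j\ge1$ its coefficients sum to zero, so $z_j\in\mathcal A-\mathcal A$.

If $c$ is reached, then $\|z_j\|\le\sqrt C\,R^{-j}$. For $|h|<R$, the series
$$
z_j'=\sum_{l\ge j}\binom lj h^{l-j}z_l
$$
converge, with $z_0'\in\mathcal A$ and $z_j'\in\mathcal A-\mathcal A$ for $j\ge1$. Their inner products are $k_{jl}(c+h)$. Hence $c+h$ is reached whenever it lies in $[0,1]$.

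After finitely many steps, $1$ is reached. So $\mathcal A$ contains a vector of squared norm $\tilde k(1,1)$. Approximate it by a finite affine combination of the $z(t)$. ∎

**Proposition 3.5.** *For every $\bar\tau>\tau_*$ there are finitely many types $\zeta_a$ and affine weights $\omega_a$ with*
$$
\sum_{a,a'}\omega_a\omega_{a'}k(\zeta_a,\zeta_{a'})<\bar\tau .
$$

*Proof.* Take the path of Lemma 3.3 and put
$$
g(t,t',q)=\Theta(\xi(t),\xi(t'),q)-q .
$$
Conditionally on $X$, expand $\nabla F(X+\sqrt\tau\,G)-X$ in Hermite polynomials of $G$. This writes $\Theta(\xi,\xi,q)$ as a power series in $q/\tau$ with nonnegative coefficients. Hence $g(t,t,\cdot)$ is convex on $[0,\tau(t)]$ and nonnegative at $0$. By (3.4), it is negative at $\tau(t)-v$.

It therefore has exactly one zero $q(t)$ in $[0,\tau(t)-v]$, and convexity gives
$$
\partial_qg(t,t,q(t))\le\frac{g(t,t,\tau(t)-v)}{\tau(t)-v-q(t)}<0 .
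$$
By uniqueness, $q(t)$ is continuous. The analytic implicit function theorem gives local solutions of $g=0$ along this curve, and local uniqueness makes them agree near the diagonal. We obtain an analytic function $\tilde k$ on a neighborhood of the diagonal, with
$$
g(t,t',\tilde k(t,t'))=0,\qquad |\tilde k(t,t')|<\sqrt{\tau(t)\tau(t')},\qquad \tilde k(t,t)=q(t).
$$

Shrink $t_0$ so that $[0,t_0]^2$ lies in this neighborhood. On that square, the uniqueness in Lemma 3.1 identifies $\tilde k$ with the kernel $k$ of the corresponding types. It is thus positive semidefinite there. Since $\tilde k(1,1)=q(1)<\bar\tau$, Lemma 3.4 completes the proof. ∎

## 4. Performance Analysis

### 4.1. The limiting error

**Theorem 4.1.** *Assume the model of Section 2.1, with (S1) or (S2). Fix any budget $0<\rho<\min(1,\gamma)$ and any dense sequence of types. For each $K$, the output of Algorithm 1 on the first $K$ types satisfies*
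$$
\frac1N\|\hat x^{(K)}-x\|^2\to\mathcal E_K\qquad(N\to\infty)
$$
*for a constant $\mathcal E_K$. These constants are nonincreasing, and*
$$
\lim_{K\to\infty}\mathcal E_K=\mathcal E_* .
$$

The lower bound holds for a wider class of systems. Let the patches carry i.i.d. labels $T_j$ from a finite set, independent of $(x,\Phi,w)$. A *patchwise decoder* returns $\Psi\hat s$, where
$$
\Psi=\operatorname{diag}(D_{T_1},\dots,D_{T_n}),\qquad
\hat s=\arg\min_s\ \tfrac12\|y-\Phi\Psi s\|^2+\sum_jQ_{T_j}(s_j).
$$
The patch dictionaries $D_l$ have $b$ rows and any fixed number of columns. The penalties $Q_l$ are fixed, proper, closed and convex.

We call the decoder *strongly convex* if, for some $\mu>0$, its objective is $\mu$-strongly convex with probability tending to one. This covers overcomplete patch dictionaries with an arbitrarily small fixed ridge term. It also covers the decoders of Algorithm 1, as shown in Appendix A.

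**Theorem 4.2.** *In the model of Section 2.1, let $\hat x$ be obtained from $K$ fixed strongly convex patchwise decoders by applying a fixed Lipschitz map $\mathbb R^{bK}\to\mathbb R^b$ to their outputs on each patch. Then, for every $\varepsilon>0$,*
$$
\mathbb P\big(\|\hat x-x\|^2/N<\mathcal E_*-\varepsilon\big)\to0 .
$$

The proof is in Appendix C.

*Proof of Theorem 4.1.* By Lemmas 2.1 and 3.1, $\hat\omega$ converges to the affine minimizer of $\omega^{\mathsf T}\Gamma\omega$. By (2.5), the error converges to
$$
\mathcal E_K=\delta\Big(\min_{\mathbf 1^{\mathsf T}\omega=1}\omega^{\mathsf T}\Gamma\omega-\sigma^2\Big).
$$
This is nonincreasing in $K$. Theorem 4.2, applied with the limiting weights, gives $\mathcal E_K\ge\mathcal E_*$.

Let $\bar\tau>\tau_*$, and take the types and weights of Proposition 3.5. Choose $J$ so large that (3.3) is below $\bar\tau$. Every neighborhood of each $\zeta_a$ contains infinitely many members of the dense sequence. Choose $J$ members near each $\zeta_a$, using no index twice, and give each the weight $\omega_a/J$.

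By (3.1) and the continuity of $k$ and $\tau$, the resulting quadratic form is below $\bar\tau$ if the neighborhoods are small enough. Hence $\mathcal E_K<\delta(\bar\tau-\sigma^2)$ once $K$ exceeds all the chosen indices. Let $\bar\tau\downarrow\tau_*$. ∎

**Remark 4.1.**

- The same bank serves every admissible $\pi$ and $\sigma$. Its cost is $K$ independent Lasso problems, one Gram matrix and one $K\times K$ linear system. The $K$ needed for a given accuracy depends on the model but not on $N$.
- Whenever the convex lower bound of [6] exceeds $\mathcal E_*$, a finite bank beats every estimator covered by that bound. Whenever $\mathcal E_*$ equals the limiting minimum mean squared error, the fusion approaches that error. For $b=1$, the minimum mean squared error is computed in [1, 18].
- Signed weights are essential for small budgets. Each decoder has $\lim\|x_i\|^2/n\le\rho(\mathbb E\|X\|^2+\tau_i)$, and $\tau_i$ stays bounded as $\rho\to0$. Every convex combination of the $x_i$ is then close to zero.
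- For $\sigma=0$ and $M\le N$, the theorem also applies to a uniformly random matrix with orthonormal rows, after preconditioning. Multiplying it and $y$ by $(\Phi'\Phi'^{\mathsf T})^{1/2}$, for an independent Gaussian $\Phi'$, produces the model of Section 2.1.

### 4.2. Sparse signals below the Donoho–Tanner transition

Let $b=1$, $\sigma=0$ and $\mathbb P(X\ne0)=\nu\in(0,1)$. Basis pursuit fails to recover $x$, with probability tending to one, when $\delta$ is below the Donoho–Tanner rate [8, 22]
$$
\delta_{\rm DT}(\nu)=\min_{\alpha\ge0}\big\{\nu(1+\alpha^2)+(1-\nu)\,\mathbb E(|G|-\alpha)_+^2\big\}.
$$
Put $\delta_*=\sup_{\tau>0}m(\tau)/\tau$.

**Corollary 4.3.** *In this setting, under the assumptions of Theorem 4.1:*

(i) *$\max(\delta_*,\nu)<\delta_{\rm DT}(\nu)$.*

(ii) *If $\delta>\delta_*$, then $\mathcal E_K\to0$.*

(iii) *If $\delta>\max(\delta_*,\nu)$, there are $K$ and $c>0$, independent of $N$, with the following property. For $A=\{j:|\hat x^{(K)}_j|>c\}$, the signal $x$ is the unique minimizer of $\|z_{A^c}\|_1$ subject to $\Phi z=y$, with probability tending to one.*

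The program in (iii) is the modified basis pursuit of Vaswani and Lu [20]. The proof is in Appendix D.

## 5. Conclusion

For Gaussian sensing and i.i.d. patches, parallel Lasso decoders followed by linear fusion approach the Bayes-AMP error. This is also the limit for fixed banks of strongly convex patchwise decoders. Neither the dictionaries nor the weights need training.

The result identifies a limit and does not describe finite-size behavior. We give no bound on $K$ or on the weights, and extrapolation may make both large. The sensing matrix acts on all patches jointly, whereas the image experiments of [21] sense each patch separately. Finding small banks that realize most of the gain remains open.

## Appendix A. Proof of Lemma 2.1

We use the state evolution theorem for non-separable, matrix-valued AMP [4, 10], in the following special case.

**State evolution.** Consider the model of Section 2.1, with independent i.i.d. patch labels $T_j$ taking finitely many values. Let $f_0=0$, and let $f_t(u^0,\dots,u^{t-1};T)\in\mathbb R^b$ be Lipschitz for each label. Define centered jointly Gaussian vectors $Z^t$, independent of $(X,T)$, recursively by
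$$
\mathbb EZ^s(Z^t)^{\mathsf T}=C_{st}I_b,\qquad
C_{st}=\sigma^2+\gamma^{-1}\mathbb E\langle\mathsf f_s-X,\mathsf f_t-X\rangle,
$$
where $\mathsf f_t=f_t(X+Z^0,\dots,X+Z^{t-1};T)$. Assume that $f_t$ is almost surely $C^1$ near this random argument. Put $\beta_{ts}=\gamma^{-1}\mathbb E\operatorname{div}_{u^s}f_t$, evaluated there. Run
$$
x^t_j=f_t(u^0_j,\dots,u^{t-1}_j;T_j),\qquad
r^t=y-\Phi x^t+\sum_{s<t}\beta_{ts}r^s,\qquad
u^t=x^t+\Phi^{\mathsf T}r^t. \tag{A.1}
$$
Then, for fixed $s,t$, we have $\langle r^s,r^t\rangle/M\to C_{st}$. The empirical law of $(X_j,T_j,u_j^0,\dots,u_j^t)$ converges weakly, with second moments, to the law of $(X,T,X+Z^0,\dots,X+Z^t)$.

In the matrix-valued formulation, earlier iterates are stored as additional columns. The differentiability assumption allows the empirical coefficients used in [10] to be replaced by their limits $\beta_{ts}$.

**Existence of a calibration.** For fixed $d_l,\theta_l,p_l$, the map
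$$
\alpha\mapsto\big(\sigma^2+\gamma^{-1}\mathbb E\|\eta(X+\alpha G;T)-X\|^2\big)^{1/2}
$$
is $\sqrt{\rho/\gamma}$-Lipschitz on $[0,\infty)$. Its fixed point $\sqrt\tau$ is therefore unique and continuous in the parameters. Label $0$ has probability at least $1-\rho$, and $\|\eta(X;T)-X\|\le\|X\|$. Hence
$$
\frac{(1-\rho)\mathbb E\|X\|^2}{\gamma}\le\tau\le\frac{\sigma^2+\mathbb E\|X\|^2/\gamma}{(1-\sqrt{\rho/\gamma})^2}. \tag{A.2}
$$
This proves (i).

For a given type, substitute this $\tau=\tau(\kappa)$ into the second equation of (2.3). Its right side is a continuous map of $[0,\rho/\gamma]$ into itself, so a solution exists. Fix any solution for each decoder.

**Convergence of the auxiliary iteration.** For each decoder, run (A.1) with $f_{t+1}=\eta(u^t;T)$. Interleaving the $K$ runs gives one instance of (A.1). The lower bound in (A.2) also holds for every $C_{tt}$, so the differentiability assumption is satisfied.

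Within one run,
$$
\mathbb E\|Z^{t+1}-Z^t\|^2=\frac b\gamma\,\mathbb E\|\mathsf f_{t+1}-\mathsf f_t\|^2\le\frac\rho\gamma\,\mathbb E\|Z^t-Z^{t-1}\|^2 .
$$
Thus the variables of run $i$ converge in $L^2$ to some $Z_i$. The limits are jointly Gaussian and satisfy (2.4). By (i), $\Gamma_{ii}=\tau_i$. The only nonzero coefficient at step $t+1$ is
$$
\beta_{t+1,t}=\gamma^{-1}\mathbb P\big(\eta(X+Z^t;T)\ne0\big),
$$
and it tends to $\kappa$.

**Identification with the Lasso.** Write $a\approx a'$ if $\|a-a'\|/\sqrt N\to0$ when first $N\to\infty$ and then $t\to\infty$. State evolution gives $x^{t+1}\approx x^t$ and $r^{t+1}\approx r^t$. Hence
$$
u^t-x^{t+1}\approx\Phi^{\mathsf T}r^t,\qquad y-\Phi x^{t+1}\approx(1-\kappa)r^t. \tag{A.3}
$$

The atoms have disjoint supports. So $x^{t+1}=\Psi s^{t+1}$, where $s^{t+1}$ minimizes
$$
\tfrac12\|u^t-\Psi s\|^2+\|s\|_1/(1-\kappa)
$$
over coefficients in $\mathbb S$. It follows that the Lasso objective, including its constraint, has the subgradient
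$$
(1-\kappa)\Psi^{\mathsf T}(u^t-x^{t+1})-\Psi^{\mathsf T}\Phi^{\mathsf T}(y-\Phi x^{t+1})
$$
at $s^{t+1}$. By (A.3) and the boundedness of $\|\Phi\|_{\rm op}$, this vector is $\approx0$.

With probability tending to one, $\Phi\Psi$ has at most $\rho n$ columns, and $\rho n/M\to\rho/\gamma<1$. Given $\Psi$, these columns are independent Gaussian vectors with entry variances at least $\min_l\|a_l\|^2/M$. The least singular value of $\Phi\Psi$ is therefore bounded away from zero with probability tending to one. So the objective is strongly convex, and $\hat s\approx s^{t+1}$.

Put $\tilde r=(y-\Phi\Psi\hat s)/(1-\kappa)$ and $\tilde u=\Psi\hat s+\Phi^{\mathsf T}\tilde r$. We have shown that
$$
\Psi\hat s\approx x^t,\qquad\tilde r\approx r^t,\qquad\tilde u\approx u^t .
$$
State evolution now gives (iii), with $\tilde r_i$ in place of $r_i$.

The Lasso optimality condition says that $(\Psi\hat s)_j=\eta(\tilde u_j;T_j)$. Since $X+Z_i$ has a density, weak convergence gives
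$$
\|\hat s\|_0/M\to\gamma^{-1}\mathbb P\big(\eta(U;T)\ne0\big)=\kappa .
$$
We may therefore replace $\tilde r_i$ by $r_i$, which proves (iii).

The left side of the last display does not depend on the chosen solution of (2.3). Hence $\kappa$ is unique, and so is $\tau$. The equations are continuous, and their solutions lie in a compact set by (A.2). This gives continuity in the type and proves (ii). ∎

## Appendix B. Proof of Lemma 3.2

Let $U=X+\sqrt\tau\,G$. Let $\mathcal W$ be the closure of $\{\nabla F:F\in\mathcal V\}$ in $L^2$ of the law of $U$. It suffices to show that the posterior mean lies in $\mathcal W$.

By (2.2), $\mathcal W$ contains $d\,g(\langle d,u\rangle)$ whenever $g$ is continuous, piecewise linear with finitely many knots, and zero near the origin. Under (S1) we also require $g$ to be odd. Every bounded continuous $g$, odd under (S1), is a bounded pointwise limit of such functions away from $0$. Since $U$ has a density, dominated convergence shows that its field also lies in $\mathcal W$.

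In particular, $\mathcal W$ contains $z\sin\langle z,u\rangle$ for every $z\in\mathbb R^b$. Under (S2) it also contains $z\cos\langle z,u\rangle$. By Fourier inversion, it contains $\nabla h$ for every $h\in C_c^\infty(\mathbb R^b)$, with $h$ even under (S1).

The function
$$
F_\pi(u)=\tau\log\mathbb E\exp\Big(\frac{\langle u,X\rangle-\|X\|^2/2}{\tau}\Big)
$$
is smooth, is even under (S1), and has gradient $\mathbb E[X\mid U=u]$. Jensen's inequality and completing the square give
$$
\langle u,\mathbb EX\rangle-\tfrac12\mathbb E\|X\|^2\le F_\pi(u)\le\tfrac12\|u\|^2 .
$$
Let $\chi$ be a smooth, even, compactly supported function with values in $[0,1]$, equal to one on the unit ball. For $R\ge1$,
$$
\big\|\nabla\big(\chi(u/R)F_\pi(u)\big)-\nabla F_\pi(u)\big\|\le\big(\|\nabla F_\pi(u)\|+C(1+\|u\|)\big)\,1_{\{\|u\|\ge R\}} .
$$
The right side tends to zero in $L^2$ as $R\to\infty$. Hence $\nabla F_\pi\in\mathcal W$. ∎

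## Appendix C. Proof of Theorem 4.2

Run proximal gradient descent for each decoder from $s^0=0$, with a sufficiently small constant step $\alpha$. With probability tending to one, strong convexity gives
$$
(1+\alpha\mu)\|s^{t+1}-\hat s\|^2\le\|s^t-\hat s\|^2 .
$$
Since $\|s^1\|=O(\sqrt N)$, the case $t=0$ also gives $\|\hat s\|=O(\sqrt N)$. A fixed number of steps therefore approximates each decoder to within any prescribed multiple of $\sqrt N$.

The proximal maps and the fusion map act patchwise and are Lipschitz. Mollification approximates them uniformly by smooth Lipschitz maps. So, up to an arbitrarily small multiple of $\sqrt N$, the estimate $\hat x$ is the last iterate of a finite scheme
$$
x^0=0,\qquad x^t_j=g_t(h^0_j,\dots,h^{t-1}_j;T_j),\qquad h^s=\Phi^{\mathsf T}(y-\Phi x^s),
$$
with smooth Lipschitz maps $g_t$. In the variables of (A.1),
$$
h^s=(u^s-x^s)-\sum_{s'<s}\beta_{ss'}(u^{s'}-x^{s'}) .
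$$
By induction, the scheme is an instance of (A.1).

Let $\tau^{(t)}$ be the minimum of $\omega^{\mathsf T}C\omega$ over affine weights on $\{0,\dots,t\}$. For a minimizer, put $\bar Z=\sum_s\omega_sZ^s$. First-order optimality shows that each $Z^s-\bar Z$ is uncorrelated with $\bar Z$. These differences and $T$ are therefore independent of $(X,\bar Z)$. Consequently, every function of $(X+Z^0,\dots,X+Z^t,T)$ has mean squared error at least $m(\tau^{(t)})$.

For affine weights on $\{0,\dots,t+1\}$, this gives
$$
\omega^{\mathsf T}C\omega=\sigma^2+\gamma^{-1}\mathbb E\Big\|\sum_s\omega_s\mathsf f_s-X\Big\|^2\ge\sigma^2+m(\tau^{(t)})/\gamma .
$$
We have $\tau^{(0)}=\sigma^2+\mathbb E\|X\|^2/\gamma\ge\tau_*$, and $m$ is nondecreasing. Induction gives $\tau^{(t)}\ge\tau_*$ for every $t$. By state evolution, every iterate has limiting error per coordinate at least $m(\tau_*)/b=\mathcal E_*$. ∎

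## Appendix D. Proof of Corollary 4.3

(i) The minimum defining $\delta_{\rm DT}$ is attained at some $\alpha>0$, and its value exceeds $\nu$. By Stein's formula, two-sided soft thresholding of $z+G$ at level $\alpha$ has risk
$$
1-2\,\mathbb P(|z+G|\le\alpha)+\mathbb E\min\{(z+G)^2,\alpha^2\}<1+\alpha^2 .
$$
At $z=0$ its risk is $\mathbb E(|G|-\alpha)_+^2$. Rescaling gives $m(\tau)/\tau<\delta_{\rm DT}$ for every $\tau>0$.

Hard thresholding at $\alpha'\sqrt\tau$ has squared error at most $\tau(|G|+\alpha')^2$. By dominated convergence, as $\tau\to0$ its risk divided by $\tau$ tends to
$$
\nu+(1-\nu)\,\mathbb E\big[G^21_{\{|G|>\alpha'\}}\big].
$$
Letting $\alpha'\to\infty$ gives $\limsup_{\tau\to0}m(\tau)/\tau\le\nu$. Also, $m(\tau)/\tau\to0$ as $\tau\to\infty$. Continuity now gives $\delta_*<\delta_{\rm DT}$.

(ii) If $\delta>\delta_*$, then $\tau_*=0$ in (2.1). Apply Theorem 4.1.

(iii) We use the following standard fact [5]. For each $c_0>0$ there are $\varepsilon_0,c_1>0$ such that, for large $N$, a Gaussian matrix with at least $c_0N$ rows and at most $N$ columns recovers every $\varepsilon_0N$-sparse vector by $\ell_1$ minimization, except with probability at most $2e^{-c_1N}$.

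Take $c_0=(\delta-\nu)/2$ and $\varepsilon<\min(\varepsilon_0,c_0/2)$. Condition on $x$, whose support $S$ has size $(\nu+o(1))N$. Fix a set $A$ with $|A\triangle S|\le\varepsilon N$.

Projecting out the columns $\Phi_A$ leaves a Gaussian system for $x_{A^c}$ with at least $c_0N$ rows. This vector is $\varepsilon N$-sparse, and $\Phi_A$ has full column rank almost surely. The program in (iii) therefore has the unique solution $x$, except with probability at most $2e^{-c_1N}$. For small enough $\varepsilon$ there are at most $e^{c_1N/2}$ such sets $A$. With probability tending to one, recovery holds for all of them at once.

The set $A$ in the statement satisfies
$$
|A\triangle S|\le c^{-2}\|\hat x^{(K)}-x\|^2+\#\{j:0<|X_j|\le2c\}.
$$
Choose $c$ with $\mathbb P(0<|X|\le2c)<\varepsilon/2$. By (ii), choose $K$ with $\mathcal E_K<c^2\varepsilon/2$. Then $|A\triangle S|\le\varepsilon N$ with probability tending to one. ∎
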